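# How far GAP Safe rules can be improved with many tasks or many classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

GAP Safe rules screen the multi-task Lasso and $\ell_1/\ell_2$ multinomial regression with the same sphere. We show that the two models separate exponentially as the number $q$ of tasks or classes grows. We take bounded features, balanced labels and a fixed relative regularization, and count block products with the design made by deterministic methods. For the multi-task Lasso, every safe method needs order $\sqrt q/\delta$ products to discard a feature of margin $\delta\in[q^{-1/2},1/2]$. With a new solver, the GAP Safe sphere attains this bound up to a logarithmic factor. For multinomial regression, that sphere needs at least $q^{1/3}$ products with any solver, while polylogarithmically many suffice with a new safe test. On sign features, this test divides the GAP Safe radius by a factor of order $\sqrt{q\log\log q/\log q}$, and this order is sharp.

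## 1 Introduction

Safe rules [2] remove from a sparse regression problem features whose coefficients provably vanish at the optimum. Dynamic rules [3] do so while the solver runs. The most widely used ones rely on the duality gap. They were proposed for the Lasso in [4], and Ndiaye, Fercoq, Gramfort and Salmon [1] extended them to multi-task and multi-class models.

Later work has reduced the safe region through sharper convexity inequalities [5, 6] or local strong concavity of the dual [7]. Upper bounds on the time needed to identify the active set appear in [8]. Combined with standard accelerated rates, such bounds give about $q/\delta$ iterations for both models in our setting. We know of no earlier result on whether this dependence on $q$ is necessary.

The question arises because the gap adds up the errors of all $q$ columns, whereas a screening decision might hinge on one column. We show that this can happen for least squares, and that the logistic loss essentially rules it out. We obtain:

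- a safe test for multinomial regression, usable with any solver, that gains a factor close to $\sqrt q$ in radius, with an example showing that its rate is exact;
- a lower bound of order $\sqrt q/\delta$ for all deterministic safe methods for the multi-task Lasso, and a solver that matches it up to $\sqrt{\log p}$;
- a polylogarithmic upper bound for multinomial regression, and a polynomial lower bound for the GAP Safe sphere in the same model.

The closest complexity results concern matrix games. Kornowski and Shamir [9] proved a lower bound for two-sided matrix–vector products, and Karmarkar, O'Carroll and Sidford [10] matched it. Our adversary hides a bidiagonal structure as in [9], but its chains run across tasks and act jointly on one feature. Our multi-task solver takes from [10] the idea of charging errors to progress in learning the matrix. It pays for them with a multiplicative correction of the kind used in online learning [11].

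Section 2 derives the new rule, and Section 3 states the complexity results. The longer proofs are in the supplementary material.

## 2 A sharper safe rule for multi-class models

### 2.1 Model and notations

The design is $X=[x^{(1)},\dots,x^{(p)}]\in\mathbb R^{n\times p}$ and the observations are $Y\in\mathbb R^{n\times q}$, with $Y\ne0$, $p\ge3$ and $q\ge2$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. Set $\Omega(B)=\sum_j\|B_{j,:}\|$ and $\Omega_*(B)=\max_j\|B_{j,:}\|$. For $\lambda>0$, one minimizes $P_\lambda=F+\lambda\Omega$ over $\mathbb R^{p\times q}$, where

$$F(B)=\tfrac12\|Y-XB\|^2\quad\text{(multi-task)},\qquad F(B)=\sum_i\log\sum_k e^{(XB)_{ik}}-\langle Y,XB\rangle\quad\text{(multinomial)}.$$

In the second model, each row of $Y$ is the indicator of a class.

For nonnegative arrays, let $H(a)=-\sum a_i\log a_i$ and $\mathrm{KL}(a\|b)=\sum(a_i\log(a_i/b_i)-a_i+b_i)$. The *mass* of class $k$ in a nonnegative $n\times q$ matrix is the sum of column $k$.

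### 2.2 Basic properties

We recall some facts from [1, Sections 2 and 3]. A matrix $\Theta\in\mathbb R^{n\times q}$ is *feasible* if $\Omega_*(X^\top\Theta)\le1$. In the multinomial model, $Q=Y-\lambda\Theta$ must also be row-stochastic. The dual objectives are

$$D_\lambda(\Theta)=\tfrac12\|Y\|^2-\tfrac12\|Y-\lambda\Theta\|^2\quad\text{(multi-task)},\qquad D_\lambda(\Theta)=H(Q)\quad\text{(multinomial)}.$$

Strong duality holds, and the dual maximizer $\widehat\Theta$ is unique. For a primal solution $\widehat B$, the matrix $\lambda\widehat\Theta$ equals $Y-X\widehat B$ in the first model. It equals $Y-\widehat Q$ in the second, where $\widehat Q$ is the row-wise softmax of $X\widehat B$. With $d_j=\|\widehat B_{j,:}\|$, Fermat's condition takes the familiar kernel form (see [15])

$$\widehat B=\mathrm{diag}(d)X^\top\widehat\Theta,\qquad X\widehat B=K\widehat\Theta,\qquad K=X\,\mathrm{diag}(d)X^\top\succeq0.\tag{1}$$

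The *margin* of feature $j$ is $1-\|x^{(j)\top}\widehat\Theta\|$. A feature with positive margin vanishes in every solution. Given $B$ and a feasible $\Theta$, the GAP Safe rule discards feature $j$ when

$$\|x^{(j)\top}\Theta\|+\|x^{(j)}\|\,\frac{\sqrt{2(P_\lambda(B)-D_\lambda(\Theta))}}{\lambda}<1.\tag{2}$$

### 2.3 Standard problems

We compare the two models on the same data. A problem is *standard* if $|X_{ij}|\le1$ for all $i,j$, and $Y$ is the indicator matrix of $q$ classes with $m=n/q$ samples each. In both models, $0$ is then a solution whenever $\lambda\ge n/\sqrt q$. We therefore write

$$\lambda=\tau n/\sqrt q=\tau\sqrt{nm},\qquad 0<\tau\le1.$$

### 2.4 Class masses at the optimum

The multinomial model has no intercept, so no dual constraint prescribes the class masses. Optimality bounds them nonetheless.

**Proposition 1.** *For any design and labels, let $M=\max_{j,k}|(X^\top Y)_{jk}|$, and let $\bar\mu\ge n/q$ satisfy*

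$$\bar\mu\log\frac{q\bar\mu}{n}\ge\frac{M^2n\log q}{4\lambda^2}.$$

*Then every class has mass at most $\bar\mu$ in $\widehat Q$.*

*Proof.* The rows of $\widehat\Theta$ sum to zero, and by (1) so do those of $X\widehat B$. Jensen's inequality gives $\sum_l e^{(X\widehat B)_{il}}\ge q$, hence $\log(q\widehat Q_{ik})\le(X\widehat B)_{ik}$.

Let $u$ and $y$ be the $k$-th columns of $\widehat Q$ and $Y$, and let $\mu=\sum_iu_i$. Then

$$\mu\log\frac{q\mu}n\le\sum_iu_i\log(qu_i)\le\frac{u^\top K(y-u)}\lambda\le\frac{y^\top Ky}{4\lambda}\le\frac{M^2\Omega(\widehat B)}{4\lambda}.$$

The first step is Jensen's inequality, and the third is $(u-y/2)^\top K(u-y/2)\ge0$. Finally, $\lambda\Omega(\widehat B)\le P_\lambda(0)=n\log q$, and $\mu\log(q\mu/n)$ is strictly increasing for $\mu\ge n/q$. □

On a standard problem $M\le m$, so we take

$$\bar\mu=\rho m,\qquad\text{where }\rho>1\text{ solves }\ \rho\log\rho=\frac{\log q}{4\tau^2}.\tag{3}$$

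For fixed $\tau$, the factor $\rho$ has order $\log q/\log\log q$.

### 2.5 Rule description

**Finding a radius:** Let $a\ge0$ and $b>0$ be vectors with sums at most $\bar\mu$. At a point $c$ strictly between them, the second derivative of $-H$ in the direction $a-b$ is $\sum_i(a_i-b_i)^2/c_i\ge\|a-b\|_1^2/\bar\mu$. Taylor's formula gives Pinsker's inequality in the form $\|a-b\|_1^2\le2\bar\mu\,\mathrm{KL}(a\|b)$. Apply it to each column of two matrices whose masses are at most $\bar\mu$:

$$\|x^\top(Q-Q')\|^2\le2\bar\mu\,\|x\|_\infty^2\,\mathrm{KL}(Q\|Q')\qquad\text{for all }x\in\mathbb R^n.\tag{4}$$

Now let $\Theta$ be feasible and $Q=Y-\lambda\Theta$. Optimality of $\widehat Q$ gives $\langle\nabla H(\widehat Q),Q-\widehat Q\rangle\le0$, that is,

$$\mathrm{KL}(Q\|\widehat Q)\le H(\widehat Q)-H(Q).\tag{5}$$

**Finding a center:** Some masses of $Q$ may exceed $\bar\mu$. Let $\widetilde Q$ be obtained by scaling each such column down to mass $\bar\mu$. By the log-sum inequality,

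$$\frac{d}{ds}\mathrm{KL}(sa\|b)=\sum_ia_i\log\frac{sa_i}{b_i}\ge\|a\|_1\log\frac{s\|a\|_1}{\|b\|_1},$$

which is nonnegative when $s\|a\|_1\ge\|b\|_1$. Proposition 1 thus implies $\mathrm{KL}(\widetilde Q\|\widehat Q)\le\mathrm{KL}(Q\|\widehat Q)$. Together with (4) and (5), this proves the following.

**Theorem 1.** *In the multinomial model, let $\Theta$ be feasible and let $\varepsilon\ge D_\lambda(\widehat\Theta)-D_\lambda(\Theta)$, for instance a duality gap. Then for all $x\in\mathbb R^n$,*

$$\|x^\top(\widetilde Q-\widehat Q)\|\le\|x\|_\infty\sqrt{2\bar\mu\varepsilon}.\tag{6}$$

*Hence feature $j$ can be safely discarded when*

$$\|x^{(j)\top}(Y-\widetilde Q)\|+\|x^{(j)}\|_\infty\sqrt{2\bar\mu\varepsilon}<\lambda.\tag{7}$$

Given $X^\top Y$, $X^\top\Theta$ and the column norms, all the tests cost $O((n+p)q)$ operations in total. For a $\pm1$ feature in a standard problem, the radius is $\sqrt{\rho/q}$ times that of (2). The factor $\rho$ is necessary in (6).

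**Proposition 2.** *There is a constant $c>0$ with the following property. For infinitely many $q$, some standard problem with $\tau=1/12$ has a $\pm1$ feature $x$ and feasible points of arbitrarily small dual suboptimality $\varepsilon>0$ for which $\|x^\top(\widetilde Q-\widehat Q)\|\ge c\sqrt{\rho m\varepsilon}$.*

**Remark 1.** Test (2) can be the better one for very sparse features or very small $\tau$, and the two can be run together. With an unpenalized intercept, dual feasibility forces the masses to equal the class sizes. The same proof then applies for every $\lambda$, with $\bar\mu$ the largest class size.

## 3 The cost of screening in the two models

### 3.1 Counting passes

A *method* is a deterministic algorithm that knows $Y$, $\lambda$ and the dimensions. In one *pass*, it chooses $U\in\mathbb R^{n\times q}$ and $V\in\mathbb R^{p\times q}$, and receives $X^\top U$ and $XV$. All other computation is free. A gradient costs two passes, and any $q$ columns of $X$ can be read in one.

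A method is *safe* if, on every standard problem, each feature it discards vanishes in some solution. Our upper bounds use only $\|x^{(j)}\|\le\sqrt n$ in (2) and $\|x^{(j)}\|_\infty\le1$ in (7).

| | GAP Safe sphere, best solver | Best safe method |
|---|---|---|
| Multi-task | $O(\sqrt{q\log p})$ (Theorem 3) | at least $c\sqrt q$ (Theorem 2) |
| Multinomial | at least $q^{1/3}$ (Theorem 5) | $O(\log^2q\,\sqrt{\log p})$ (Theorem 4) |

Table 1: Worst-case number of passes needed to discard a feature of margin at least $1/2$, on standard problems with $\tau=1/12$. In the lower bounds, $n$ and $p$ are polynomial in $q$.

### 3.2 $\ell_1/\ell_2$ multi-task regression

**Theorem 2.** *Let $0<\delta\le1/2$, and let $T$ be a positive integer with*

$$T\le\min\Big(\frac q4,\ \frac{\sqrt q}{150\,\delta}\Big).$$

*For every safe method, there is a standard multi-task problem with $\tau=1/12$, $n=O(q^2)$ and $p=O(q^3)$ on which a feature of margin $\delta$ is not discarded within $T$ passes.*

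The theorem puts no restriction on the solver or on the shape of the safe region. The original sphere nearly attains the bound.

**Theorem 3.** *For any $Y$, and any design with $\|x^{(j)}\|\le\sigma$ for a known $\sigma$, a method using $2T+1$ passes returns $B$ and a feasible $\Theta$ such that*

$$P_\lambda(B)-D_\lambda(\Theta)\le\frac{2\sigma^2\|Y\|_{\rm op}^2\|Y\|^2\log p}{\lambda^2T^2}.$$

*On a standard problem, test (2) then discards all features of margin at least $\delta$ once $T>4\sqrt{q\log p}/(\tau^2\delta)$.*

The usual accelerated bound has $\|Y\|^4$ in place of $\|Y\|_{\rm op}^2\|Y\|^2$, which is $q$ times larger on standard problems.

### 3.3 $\ell_1/\ell_2$ multinomial logistic regression

**Theorem 4.** *On a standard multinomial problem, a method using $2T+1$ passes returns a feasible $\Theta$ with*

$$D_\lambda(\widehat\Theta)-D_\lambda(\Theta)\le\varepsilon:=\frac{2e^2\rho\,n\log p\,\log^2q}{\tau^2T^2}.$$

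*Test (7) then discards all features of margin at least $\delta$ once $T>4e\rho\log q\sqrt{\log p}/(\tau^2\delta)$.*

No choice of solver gives this result with the original sphere.

**Theorem 5.** *Let $q$ be even and $1\le T\le q^{1/3}$. Suppose a method returns a feasible $\Theta$ after $T$ passes on every standard multinomial problem. Then some such problem, with $\tau=1/12$ and $n,p=O(q^2)$, has a $\pm1$ feature $x$ of margin $1$ for which*

$$\|x\|\frac{\sqrt{2(P_\lambda(B)-D_\lambda(\Theta))}}\lambda\ge\sqrt{\frac{3q}{T^3}}>1\qquad\text{for every }B.$$

Thus test (2) fails on this feature. Up to a constant factor in $T$, so does any sphere test whose radius is at least a fixed fraction of the GAP Safe radius. This includes the RYU ball [6].

**Remark 2.** By Theorems 3 and 4, both dual problems can be solved to relative accuracy $\mathrm{polylog}(p,q)/T^2$ at fixed $\tau$. The separation in Table 1 comes from what that accuracy certifies about a single feature.

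## 4 Conclusion

For the multi-task Lasso, no safe rule improves the worst-case number of passes of the GAP Safe sphere by more than $O(\sqrt{\log p})$, in the regime studied here. For multinomial regression, a test of the same cost reduces the dependence on $q$ from polynomial to polylogarithmic.

The lower bounds concern deterministic methods only. The solvers of Theorems 3 and 4 solve auxiliary convex problems exactly, so those theorems bound accesses to the design and not running time. Test (7) needs no auxiliary problem. We do not know whether the exponent $1/3$ in Theorem 5 is optimal.

# Supplementary Material

## A Proofs of the upper bounds

### A.1 Two standard inequalities

We use the accelerated scheme of [12]. Let $G$ be convex and differentiable. Suppose that, for some seminorm $\nu$,

$$G(B)\le G(C)+\langle\nabla G(C),B-C\rangle+\tfrac12\nu(B-C)^2\qquad\text{for all }B,C.$$

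Put $S_t=t(t+1)/2$ and $B_0=Z_0=0$. For an arbitrary sequence $(Z_t)$, define

$$C_t=\frac{S_{t-1}B_{t-1}+tZ_{t-1}}{S_t},\qquad B_t=\frac{S_{t-1}B_{t-1}+tZ_t}{S_t},$$

$$h_t(Z)=G(C_t)+\langle\nabla G(C_t),Z-C_t\rangle+\lambda\Omega(Z).$$

With $J=G+\lambda\Omega$, we have $J(B_t)\le h_t(B_t)+\frac12\nu(B_t-C_t)^2$. The function $h_t$ is convex and at most $J$, and $t^2\le2S_t$. Therefore

$$S_tJ(B_t)\le S_{t-1}J(B_{t-1})+t\,h_t(Z_t)+\nu(Z_t-Z_{t-1})^2.$$

Summing gives

$$S_TJ(B_T)\le\sum_{t=1}^T\big[t\,h_t(Z_t)+\nu(Z_t-Z_{t-1})^2\big].\tag{8}$$

Next, let $\mathrm{Br}$ be the Bregman divergence of a convex function that is differentiable at $z'$ and $z^+$. Suppose $f$ is convex and $z^+$ minimizes $f+\mathrm{Br}(\cdot,z')$ on a convex set. First-order optimality gives, for every $z$ in that set,

$$f(z^+)+\mathrm{Br}(z^+,z')\le f(z)+\mathrm{Br}(z,z')-\mathrm{Br}(z,z^+).\tag{9}$$

### A.2 Proof of Theorem 3

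**A set containing the solutions.** Put $\kappa=\|Y\|_{\rm op}^2/(4\lambda)$ and $\omega=\|Y\|^2/(4\lambda)$. Consider the closed convex set

$$\mathcal C=\{(Z,d)\in\mathbb R^{p\times q}\times\mathbb R_+^p:\ ZZ^\top\preceq\kappa\,\mathrm{diag}(d)\}.$$

For any design, (1) gives $\widehat\Theta=(\lambda I+K)^{-1}Y$. Since $s/(\lambda+s)^2\le1/(4\lambda)$ for $s\ge0$, the matrix $E=\mathrm{diag}(d)^{1/2}X^\top\widehat\Theta$ satisfies

$$E^\top E=\widehat\Theta^\top K\widehat\Theta\preceq Y^\top Y/(4\lambda).$$

Moreover, $\widehat B=\mathrm{diag}(d)^{1/2}E$ and $\|E\|^2=\sum_jd_j$. Hence

$$(\widehat B,d)\in\mathcal C\qquad\text{and}\qquad\textstyle\sum_jd_j\le\omega.\tag{10}$$

**The method.** Apply A.1 with $G=F$ and $\nu(Z)=\|XZ\|$. Let $\Pi_t$ be the orthogonal projector onto the span of the columns of $Y,XZ_1,\dots,XZ_t$. One pass gives $\Pi_0X$. Once $Z_t$ is chosen, two more passes give $XZ_t$ and $\Pi_tX$.

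The columns of $XC_t$ and $Y$ lie in the range of $\Pi_{t-1}$, so $h_t$ can be computed from $\Pi_{t-1}X$. Starting from $w_0=(\omega/p)\mathbf 1$, take

$$(Z_t,d_t)\in\arg\min_{(Z,d)\in\mathcal C}\ t\,h_t(Z)+\|\Pi_{t-1}X(Z-Z_{t-1})\|^2+6\kappa\sigma^2\,\mathrm{KL}(d\|w_{t-1}),$$

$$\ell_{t,j}=\|(\Pi_t-\Pi_{t-1})x^{(j)}\|^2/\sigma^2,\qquad w_{t,j}=d_{t,j}\,e^{-\ell_{t,j}}.$$

The objective is coercive on $\mathcal C$, so a minimizer exists. It has $d_t>0$, because increasing $d$ preserves membership in $\mathcal C$ and the KL term has slope $-\infty$ at zero. Note that $\sum_t\ell_{t,j}\le1$. By the definition of $\mathcal C$,

$$\|(\Pi_t-\Pi_{t-1})XZ\|^2\le\kappa\sigma^2\langle d,\ell_t\rangle\qquad\text{for all }(Z,d)\in\mathcal C.\tag{11}$$

Let $(Z^*,\Theta)$ be a primal–dual solution for the known design $\Pi_TX$, and let $d_j^*=\|Z^*_{j,:}\|$. The method returns $(B_T,\Theta)$. The columns of $\Theta$ lie in the range of $\Pi_T$, so $\Theta$ is feasible for $X$. Replacing $X$ by $\Pi_TX$ does not change any $h_t$. Hence $h_t(Z^*)\le D_\lambda(\Theta)$, by convexity and strong duality.

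**Analysis.** By (10), $(Z^*,d^*)\in\mathcal C$. Define

$$\Psi_t=\|\Pi_tX(Z^*-Z_t)\|^2+6\kappa\sigma^2\,\mathrm{KL}(d^*\|w_t).$$

Pythagoras' theorem, (11), and the bound $1-e^{-s}\ge s/2$ on $[0,1]$ give

$$\begin{aligned}
\|X(Z_t-Z_{t-1})\|^2&\le\|\Pi_{t-1}X(Z_t-Z_{t-1})\|^2+\kappa\sigma^2\langle d_t,\ell_t\rangle,\\
\|\Pi_tX(Z^*-Z_t)\|^2&\le\|\Pi_{t-1}X(Z^*-Z_t)\|^2+2\kappa\sigma^2\langle d^*+d_t,\ell_t\rangle,\\
\mathrm{KL}(d^*\|w_t)&\le\mathrm{KL}(d^*\|d_t)+\langle d^*,\ell_t\rangle-\tfrac12\langle d_t,\ell_t\rangle.
\end{aligned}$$

Insert these bounds into (9), with $z=(Z^*,d^*)$ and $z'=(Z_{t-1},w_{t-1})$. The terms in $\langle d_t,\ell_t\rangle$ cancel, leaving

$$t\,h_t(Z_t)+\|X(Z_t-Z_{t-1})\|^2\le tD_\lambda(\Theta)+\Psi_{t-1}-\Psi_t+8\kappa\sigma^2\langle d^*,\ell_t\rangle.$$

We have $\|\Pi_0XZ^*\|^2\le\kappa\sigma^2\omega$. Also $\mathrm{KL}(d^*\|w_0)\le\omega\log p$, as one checks at the vertices of $\{d\ge0:\sum_jd_j\le\omega\}$. So (8) yields

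$$S_T\big(P_\lambda(B_T)-D_\lambda(\Theta)\big)\le\kappa\sigma^2\omega(9+6\log p)\le15\kappa\sigma^2\omega\log p,$$

which implies the stated bound.

On a standard problem, $\sigma^2=\|Y\|^2=n$ and $\|Y\|_{\rm op}^2=m$. The second term of (2) is then at most $R=2\sqrt{q\log p}/(\tau^2T)$. It also bounds $\|x^{(j)\top}(\Theta-\widehat\Theta)\|$, by [1, Theorem 3]. The test therefore succeeds when $2R<\delta$. □

### A.3 Proof of Theorem 4

**A capped loss.** Let $\mathcal Q$ be the set of row-stochastic matrices with all masses at most $\bar\mu=\rho m$. Define

$$G(B)=\max_{Q\in\mathcal Q}\ \langle Q-Y,XB\rangle+H(Q).$$

The maximizer $Q_B$ is unique. It is positive because $\mathcal Q$ contains the uniform matrix. We have $\nabla G(B)=X^\top(Q_B-Y)$, which costs two passes. Since $\widehat Q\in\mathcal Q$ by Proposition 1, and $\widehat\Theta$ is feasible,

$$G(B)+\lambda\Omega(B)\ge H(\widehat Q)\qquad\text{for all }B.\tag{12}$$

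As in (5), optimality of $Q_C$ gives $\langle Q-Y,XC\rangle+H(Q)\le G(C)-\mathrm{KL}(Q\|Q_C)$ for $Q\in\mathcal Q$. Combining this with (4),

$$G(B)-G(C)-\langle\nabla G(C),B-C\rangle\le\max_{s\ge0}\big[\sqrt{2\bar\mu s}\;\Omega(B-C)-s\big]=\tfrac{\bar\mu}2\Omega(B-C)^2.$$

So A.1 applies with $\nu^2=\bar\mu\,\Omega^2$.

**The method.** Put $a=1+1/\log p$ and $|Z|_a=(\sum_j\|Z_{j,:}\|^a)^{1/a}$. For $1<a\le2$, the squared $L^a$ norm has Bregman divergence at least $a-1$ times the squared distance [14]. The same holds for $|\cdot|_a$, since Euclidean space embeds isometrically in $L^a$.

Also $|Z|_a\le\Omega(Z)\le e|Z|_a$. The Bregman divergence of $e^2\log p\,|\cdot|_a^2$ thus satisfies

$$\mathrm{Br}(Z,Z')\ge\Omega(Z-Z')^2,\qquad\mathrm{Br}(Z,0)\le e^2\log p\;\Omega(Z)^2.$$

Let $Z_t$ minimize $t\,h_t+\bar\mu\,\mathrm{Br}(\cdot,Z_{t-1})$. Following [13], average the dual points: $\bar Q=\sum_ttQ_{C_t}/S_T$. Here $h_t(Z)=\langle Q_{C_t}-Y,XZ\rangle+H(Q_{C_t})+\lambda\Omega(Z)$. So (8), (9), (12) and concavity of $H$ give, for every $Z$,

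$$H(\widehat Q)\le H(\bar Q)+\langle X^\top(\bar Q-Y),Z\rangle+\lambda\Omega(Z)+c\,\Omega(Z)^2,\qquad c=\frac{e^2\bar\mu\log p}{S_T}.$$

Put $v=(\Omega_*(X^\top(Y-\bar Q))-\lambda)_+$. Minimizing over $Z$ shows that $H(\widehat Q)\le H(\bar Q)-v^2/(4c)$.

The method returns $\Theta=(Y-\bar Q)/(\lambda+v)$. This point is feasible, and $Q=Y-\lambda\Theta=(\lambda\bar Q+vY)/(\lambda+v)$. By concavity, $H(Q)\ge H(\bar Q)-(v/\lambda)\,n\log q$. Therefore

$$H(\widehat Q)-H(Q)\le\frac{v\,n\log q}\lambda-\frac{v^2}{4c}\le c\Big(\frac{n\log q}\lambda\Big)^2\le\varepsilon.$$

One more pass gives $X^\top Y$, so test (7) can be evaluated. By (6), it succeeds when $2\sqrt{2\bar\mu\varepsilon}/\lambda<\delta$. Finally, $\sqrt{2\bar\mu\varepsilon}/\lambda=2e\rho\log q\sqrt{\log p}/(\tau^2T)$. □

## B Proofs of the lower bounds

### B.1 Hiding the end of a chain

Let $r,T$ be positive integers with $rT\le q$. Put $n=2q(T+2)$ and $N=2rqT+1$. Consider designs of the form

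$$X=X_0+\sum_{t=1}^TA_t\big(\Gamma_t(g_{t-1})+\Gamma'_t(g_t)\big)^\top.\tag{13}$$

The matrix $X_0$, the vector $g_0$ and the linear maps $\Gamma_t,\Gamma_t':\mathbb R^N\to\mathbb R^{p\times r}$ are fixed. The matrices $A_t\in\mathbb R^{n\times r}$ and the vectors $g_1,\dots,g_T\in\mathbb R^N$ are free.

**Lemma 1.** *For every method, the free quantities can be chosen so that:*

1. *the columns of $A_1,\dots,A_T$ are orthonormal, are orthogonal to the columns of $Y$, and have entries bounded by $\sqrt{2/n}$ in absolute value;*
2. *each $g_t$ lies in $[-1,1]^N$ and has an entry equal to $1$;*
3. *the answers to the first $T$ passes are unchanged when $g_T$ is replaced by $0$.*

We call the resulting design *complete*, and the design with $g_T=0$ *cut*.

*Proof.* Let $(U_t,V_t)$ be the query of pass $t$. After seeing it, choose the columns of $A_t$ one at a time, orthogonal to $Y$, to $U_1,\dots,U_t$ and to all columns already chosen. This imposes at most $q+qT+rT\le n/2$ equations. A vertex of the intersection of their solution space with $[-1,1]^n$ has at least $n/2$ entries equal to $\pm1$. Normalizing such a vertex gives property 1.

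Next, with $\Gamma_{T+1}=0$, impose

$$\Gamma'_t(g_t)^\top V_s=\Gamma_{t+1}(g_t)^\top V_s=0\qquad\text{for all }s\le t.$$

These are fewer than $N$ homogeneous equations. A nonzero solution, divided by an entry of largest modulus, gives property 2.

Under these constraints, (13) shows that $X^\top U_s$ and $XV_s$ depend only on $A_1,\dots,A_s$ and $g_0,\dots,g_{s-1}$. Pass $s$ can thus be answered consistently with all later choices. No answer involves $g_T$, and $g_T=0$ also satisfies the constraints. □

### B.2 Proof of Theorem 2

We build $r$ chains of $T$ tasks. When the chains are complete, their features also fit one further task, which makes a *probe* feature unnecessary. When they are cut, the probe is needed.

**Construction.** Let $r=\lfloor10^4T\delta^2\rfloor+1$. Then $1+rT\le2T+10^4T^2\delta^2\le q$.

Let $O$ be an orthogonal $q\times q$ matrix with entries bounded by $\sqrt{2/q}$, such as the discrete cosine matrix. The columns $y_0,\dots,y_{q-1}$ of $\bar Y=YO/\sqrt m$ are orthonormal, with entries bounded by $\sqrt{2/n}$. Select $rT$ of them other than $y_0$, and label them $y_{c,t}$ for $1\le c\le r$ and $1\le t\le T$. Let $a_{c,t}$ be column $c$ of $A_t$.

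Put $z_1=2(1-\delta)\ge1$ and $z_0=2(1-\delta)^2\ge1/2$. Define $\alpha,\beta>0$ by

$$\beta^2+\alpha^2z_0^2=1,\qquad\frac{\alpha^2}{\beta^2}=\frac{2(2-z_0)}{rz_0}.$$

In particular, $\beta\le1$ and $\alpha\le2$. Set $X=(\sqrt n/6)W$, where $W$ has the following columns, for all $c\le r$, all $j\le N$ and both signs:

- the probe $y_0/z_1$;
- the anchors $y_1,\dots,y_{q-1}$;
- the entries $\beta(y_{c,1}-a_{c,1})\pm\alpha y_0$;
- the links $\big[(y_{c,t}+g_{t,j}a_{c,t})\pm(y_{c,t+1}-g_{t,j}a_{c,t+1})\big]/\sqrt2$, for $t<T$;
- the exits $y_{c,T}+g_{T,j}a_{c,T}$.

This design has the form (13), and we apply Lemma 1. Then $|X_{ij}|\le4\sqrt2/6<1$, $n=O(q^2)$ and $p=O(q^3)$.

Take $\tau=1/12$ and set $\Phi=(\sqrt n/6)\Theta O$. The dual problem becomes

$$\text{minimize }\|\Phi-2\bar Y\|^2\quad\text{subject to }\|w^\top\Phi\|\le1\text{ for every column }w\text{ of }W.\tag{14}$$

**In the complete design, the probe has margin $\delta$.** Let $\Phi^*=[z_0y_0,y_1,\dots,y_{q-1}]$. The probe has $\|w^\top\Phi^*\|=z_0/z_1=1-\delta$, and every other constraint holds with equality. It suffices to show that $2\bar Y-\Phi^*=K\Phi^*$ for some nonnegative combination $K$ of the matrices $ww^\top$ that omits the probe.

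For each $t$, pick one index $j$ with $g_{t,j}=1$. Give weight $1/2$ to each corresponding link and exit, weight $1/(4\beta^2)$ to each entry, and weight $1$ to each anchor outside the chains. Cross terms cancel between the two signs. Each pair $(c,t)$ receives, with indices omitted,

$$\tfrac12(y+a)(y+a)^\top+\tfrac12(y-a)(y-a)^\top=yy^\top+aa^\top.$$

Consequently,

$$K=\frac{r\alpha^2}{2\beta^2}\,y_0y_0^\top+\sum_{k\ge1}y_ky_k^\top+\sum_{c,t}a_{c,t}a_{c,t}^\top.$$

Thus $K\Phi^*=[(2-z_0)y_0,y_1,\dots,y_{q-1}]=2\bar Y-\Phi^*$, and $\Phi^*$ is optimal.

**In the cut design, every solution uses the probe.** The probe and anchor constraints imply

$$\|\Phi-2\bar Y\|^2\ge\sum_k(2-y_k^\top\Phi_{:,k})^2\ge4\delta^2+q-1.\tag{15}$$

Put $\xi=100\delta^2/r<1/100$ and $\theta=\sqrt{1-\xi^2}\ge4/5$. Obtain $\Phi'$ from $\bar Y$ by replacing $y_0$ with $2y_0$, and each $y_{c,t}$ with $\theta y_{c,t}+\xi a_{c,t}$. We check every constraint except that of the probe.

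The anchor constraints hold, and so do the exit constraints because $g_T=0$. A link has $\|w^\top\Phi'\|^2=\theta^2+g_{t,j}^2\xi^2\le1$. An entry has $\|w^\top\Phi'\|^2=\beta^2(1-2\theta\xi)+4\alpha^2$. This is at most $1$, since

$$\frac{\alpha^2}{\beta^2}(4-z_0^2)=\frac{2(2-z_0)^2}{r}\cdot\frac{2+z_0}{z_0}\le\frac{160\,\delta^2}r\le2\theta\xi.$$

On the other hand,

$$\|\Phi'-2\bar Y\|^2=q-1+4rT(1-\theta)\le q-1+4rT\xi^2<q-1+4\delta^2.$$

Comparing with (15), deleting the probe strictly decreases the minimum in (14). By strong duality it strictly increases $\min P_\lambda$. So the probe is nonzero in every solution.

A safe method cannot discard the probe on the cut design. By Lemma 1, it does not discard it on the complete design within $T$ passes either. □

**Remark 3.** An epoch of coordinate descent reads the columns one by one and is not a pass in our sense. For one ordering, the same obstruction still applies. Start exact block coordinate descent at $0$, and visit the anchors, the exits, the links by decreasing $t$, the entries and the probe. After the first anchor updates, all links and exits have correlation of norm exactly $1$. Each stays at zero until the residual changes along one of its own vectors. By induction, such changes reach only the levels $t\le s$ by the end of epoch $s$. So for $T-1$ epochs, the iterates, residuals and correlations coincide on the two designs.

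### B.3 Proof of Theorem 5

Take $r=1$, $\tau=1/12$ and $\eta=1/(4T^2)$. Let $s\in\{\pm1\}^q$ have sum zero. Put $v_0=Ys$, $v_t=\sqrt nA_t$ for $1\le t\le T$, and $v_{T+1}=0$. The features are

$$\tfrac14\big[(1+\eta)v_0-v_1\big]\qquad\text{and}\qquad\tfrac14\big[v_0+g_{t,j}(v_t-v_{t+1})\big]\quad(1\le t\le T,\ j\le N).$$

This design has the form (13). With the choices of Lemma 1, the vectors $v_0,\dots,v_T$ are orthogonal, have squared norm $n$, and have entries bounded by $\sqrt2$. In particular, the problem is standard.

Let $\phi(z)=\frac12[(1+z)\log(1+z)+(1-z)\log(1-z)]$, the conjugate of $\log\cosh$. Let $b=\phi'(2/3)=\frac12\log5\ge3/4$, so that $\phi(2/3)=\frac23b-\log\cosh b$.

**Complete design.** Take the first feature and, for each $t$, one feature with $g_{t,j}=1$. These $T+1$ features sum to $(T+1+\eta)v_0/4$. Give each of them the coefficient row $4b\,s^\top/(T+1+\eta)$. Then $XB=b\,v_0s^\top$, and

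$$\frac{\min P_\lambda}n\le\log q+\log\cosh b-b+\frac b3\cdot\frac{T+1}{T+1+\eta}\le\log q-\phi(2/3)-\frac\eta{12T}.$$

**Cut design.** Let $z=\frac23v_0-\frac\eta3\sum_{t=1}^Tv_t$. Its entries are bounded by $4/5$, so $Q=(\mathbf 1\mathbf 1^\top+zs^\top)/q$ is row-stochastic. Every feature $x$ satisfies

$$x^\top(Y-Q)=\frac{x^\top(v_0-z)}q\,s^\top=\frac n{12q}\,s^\top,$$

which has norm $\lambda$. Thus $(Y-Q)/\lambda$ is feasible, with value $n\log q-\sum_i\phi(z_i)$.

Expand $\sum_i\phi(z_i)$ around $\frac23v_0$. The gradient there is $b\,v_0$, which is orthogonal to $v_1,\dots,v_T$. Since $\phi''\le3$ on $[-4/5,4/5]$,

$$\frac{\min P_\lambda}n\ge\log q-\phi(2/3)-\frac{\eta^2T}6.$$

**Conclusion.** The cut optimum exceeds the complete optimum by at least

$$n\Big(\frac\eta{12T}-\frac{\eta^2T}6\Big)=\frac n{96T^3}.$$

Now duplicate every sample, and add a feature $x$ equal to $+1$ on the originals and $-1$ on the copies. This feature is orthogonal to the duplicated optimal residual, so it has margin $1$. The quantities $n$, $\lambda$ and $\min P_\lambda$ all double. A pass on the new design can be simulated by one pass on the old design, and we apply Lemma 1 to the simulated method.

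The method returns the same $\Theta$ on both designs. As $D_\lambda$ does not depend on $X$, the value $D_\lambda(\Theta)$ is at most the complete optimum. On the cut design, the gap is therefore at least $n/(96T^3)$ for every $B$. Substituting $\|x\|=\sqrt n$ and $\lambda=n/(12\sqrt q)$ gives the result. □

## C The factor $\rho$ is necessary (Proposition 2)

**Construction.** Let $L$ be large, and put $q=2^L+2$, $m=8$, $\tau=1/12$ and $\eta=2(\log L)/L$. Each sample carries a vector $(u,v)\in[-1,1]^L\times[-1,1]$.

- Each $k\in\{\pm1\}^L$ is an *ordinary* class, with four samples $(k,0)$, two samples $(0,\eta)$ and two samples $(0,-\eta)$.
- Two *special* classes $+$ and $-$ have eight samples $(0,1)$ and eight samples $(0,-1)$ respectively.

The $2L$ features are $(u_l\pm v)/2$.

The objective is invariant under permutations and sign changes of the coordinates of $u$, and under $v\mapsto-v$, when classes and features are relabeled accordingly. Averaging a solution over these symmetries gives one of the following form. Feature $(u_l\pm v)/2$ has coefficient $\beta k_l$ for an ordinary class $k$, coefficient $\pm\zeta$ for class $+$, and $\mp\zeta$ for class $-$.

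The scores are then $\beta\langle k,u\rangle$, $L\zeta v$ and $-L\zeta v$. All rows of $\widehat B$ have the same norm $d\ge2^{L/2}|\beta|$.

**The rows are large.** Viewed as a column, $u_l$ is the sum of two features, so $\|u_l^\top(Y-\widehat Q)\|\le2\lambda$. Pair this vector with $(k_l)_k$ over the ordinary classes:

$$\tfrac m2\,2^L(1-w\tanh\beta)\le2\lambda\sqrt q=\frac{mq}6.$$

Here $w\in[0,1]$ is the total probability that a sample $(k,0)$ assigns to the ordinary classes. Since $2^L\ge q/2$, we get $\beta\ge1/3$. Hence $d\ge\sqrt q/6=2\lambda/m$.

**Class $+$ has large mass.** Let $\mu$ be its mass in $\widehat Q$, and let $\pi$ be the probability assigned to it by one of its own samples. Subtracting two rows of (1) gives

$$\zeta=\frac d{2\lambda}\Big(m-\sum_iv_i\widehat Q_{i+}\Big),\qquad\text{where }\sum_iv_i\widehat Q_{i+}\le m\pi+\eta\mu.$$

Suppose that $\zeta<1/2$. Then $\pi\le e^{L/2}/2^L\le1/4$ for large $L$. Since $d/(2\lambda)\ge1/m$, the identity forces $\eta\mu\ge m/4$.

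Suppose instead that $\zeta\ge1/2$. Then $e^{L\zeta\eta}\ge L$. Each of the $m2^L/4$ samples $(0,\eta)$ gives class $+$ probability at least $L/(2^L+2L)\ge L/2^{L+1}$, so $\mu\ge mL/8$.

In both cases,

$$\mu\ge\frac{mL}{8\log L}.\tag{16}$$

By symmetry, each value of $\widehat Q_{i+}$ on the ordinary samples is shared by at least $m2^L/4$ samples. Since $\mu\le\rho m$, all these values are at most $1/2$ for large $L$. Therefore

$$\Sigma:=\sum_i\widehat Q_{i+}(1-\widehat Q_{i+})\ge\tfrac12(\mu-2m).$$

**The perturbation.** Group the samples into pairs with the same class and the same $(u,v)$. Add a feature $x$ equal to $+1$ on one member of each pair and $-1$ on the other. Since $x^\top(Y-\widehat Q)=0$, the solution is unchanged. Define

$$E_{ik}=x_i\widehat Q_{ik}\big(\mathbb 1_{\{k=+\}}-\widehat Q_{i+}\big),\qquad Q=\widehat Q+tE.$$

The matrix $E$ has zero row and column sums, and its columns are orthogonal to all the earlier features. For small $t>0$, the point $(Y-Q)/\lambda$ is therefore feasible, and $\widetilde Q=Q$.

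The first-order change of $H$ cancels within pairs, and $\sum_{i,k}E_{ik}^2/\widehat Q_{ik}=\Sigma$. Hence

$$\varepsilon=H(\widehat Q)-H(Q)=\tfrac12t^2\Sigma+o(t^2),\qquad x^\top(Q-\widehat Q)_{:,+}=t\Sigma.$$

For small $t$, this gives $\|x^\top(\widetilde Q-\widehat Q)\|^2\ge\Sigma\varepsilon$. By (3) and (16), $\Sigma$ is at least a constant multiple of $\rho m$ for all large $L$. □
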